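\documentclass[11pt,letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{OpenProblem}{Open Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\RECT}{\mathrm{RECT}_d}
\newcommand{\SUB}{\mathrm{RECT}^{\circ}_{d,n}}

\title{Sequential prediction under log-loss\\ with side information and bounded memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential prediction under logarithmic loss is studied for predictors that carry $s$ bits from one round to the next. The side information is uniform on $[0,1]^d$, and the bias of the label depends on membership in an unknown axis-aligned rectangle. With unlimited memory, the regret over $n$ rounds is known to be $O(d\log n)$. It is shown that if $d,s\le n$ and $d$ grows faster than every power of $\log n$, then the minimax regret is at least $n^{-o(1)}\min\{\sqrt{dn},\,dn/s\}$. Regret $O(\sqrt{dn}\log^2 n)$ is attained with $O(d\log n)$ bits. For such $d$, the square-root rate of Bhatt and Kim is therefore optimal, up to a factor $n^{o(1)}$, for every memory size from order $d\log n$ to $\sqrt{dn}$. If in addition $d=n^{o(1)}$, the minimax regret with $n^a$ bits is $n^{\min\{1/2,\,1-a\}+o(1)}$ for all $0<a\le1$.
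\end{abstract}

\section{Introduction}\label{sec:intro}

We study the memory needed for sequential prediction in the model of Fogel and Feder~\cite{FF} and Bhatt and Kim~\cite{BK}. Let $\Gc$ be a class of binary functions. Nature selects $f=(g,\theta_0,\theta_1)$ with $g\in\Gc$ and $\theta_0,\theta_1\in[0,1]$, and generates i.i.d.\ pairs $(X_t,Y_t)_{t=1}^n$ with
\[
Y_t\,|\,\{X_t=x\}\sim\mathrm{Bernoulli}(\theta_{g(x)}).
\]
Our setting is the example of~\cite[Section 3.3]{BK}. The side information $X_t$ is uniform on $[0,1]^d$, and $\Gc$ is contained in the class $\RECT$ of indicators of axis-aligned rectangles in $[0,1]^d$.

A \emph{predictor with $s$ bits of memory} has a state $M_t\in\{0,1\}^s$, with $M_0$ fixed. In round $t$ it observes $X_t$, assigns probability $\widehat\theta_t$ to the event $Y_t=1$, observes $Y_t$, and updates its state:
\[
\widehat\theta_t=q_t(M_{t-1},X_t),\qquad M_t=\Gamma_t(M_{t-1},X_t,Y_t).
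\]
The maps $q_t$ and $\Gamma_t$ are arbitrary measurable functions, so computation is free. They may depend on $n$, on $\Gc$, and on a random seed that is independent of the data and is not charged to the memory. Writing $p_\theta$ for the $\mathrm{Bernoulli}(\theta)$ pmf, the regret is
\[
R_n(q,f):=\E\left[\sum_{t=1}^n\log\frac{p_{\theta_{g(X_t)}}(Y_t)}{p_{\widehat\theta_t}(Y_t)}\right].
\]
Our aim is to determine
\[
R_n(\Gc,s):=\inf_q\sup_f R_n(q,f),
\]
where the infimum is over predictors with $s$ bits of memory.

Without a memory constraint the problem is well understood. Bhatt and Kim constructed a predictor with regret $O(\sqrt{dn}\log n+d\log^2n)$ for every class of VC dimension $O(d)$ and every law of the side information. For rectangles with uniform side information they gave a mixture with regret $O(d\log n)$, and they asked for the same rate in general. After polylogarithmic bounds in~\cite{BFR,WHGS}, Wu and Szpankowski~\cite{WS} obtained $O(d\log n)$ for all VC classes. The square root in the general bound of~\cite{BK} is thus not a statistical necessity. These predictors are, however, defined in terms of the whole past, and~\cite{BK} leaves the cost of implementation open. We show that once memory is limited, the square root is necessary even in the rectangle example.

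Memory constraints have been studied for universal prediction without side information~\cite{MF} and for prediction with expert advice~\cite{PR}. For learning from i.i.d.\ samples, following~\cite{Shamir,SVW}, Raz~\cite{Raz} and Garg, Raz and Tal~\cite{GRT} proved memory lower bounds for classes, such as parities, whose label matrix is an extractor. Garg, Kothari, Liu and Raz~\cite{GKLR} gained a factor $1/\delta$ when every label has a small bias $\delta$, and for noisy parity this was recently improved to the optimal $1/\delta^2$~\cite{OptLPN,OnePass}. Our signal is of a different kind. It has constant strength but is confined to a small fraction $\mu$ of the samples, and coordinatewise averages eventually reveal it.

Two earlier lines of work concern such rare signals. For noisy halfspaces of mass $\mu$, Diakonikolas et al.~\cite{DDKWZ} showed that efficient statistical query algorithms need a sample size quadratic in $1/\mu$, although a linear one suffices statistically. For streams with a planted fraction $\mu$, memory lower bounds of the shape $s\gtrsim1/(n\mu^2)$ are known for the needle problem~\cite{LZ,BGLWWZ}; see~\cite{GHPS} for other planted structures. Ignoring the dimension, a bound of that shape would give regret $\sqrt{n/s}$ here. We prove the larger bound $\min\{\sqrt n,n/s\}$, up to a factor $n^{o(1)}$, and show that it is tight.

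\subsection{Main Results}

Besides $\RECT$ we consider a subclass in which all cuts have the same depth. Let $p:=1-\exp(-(\log n)^3/d)$ and
\begin{equation}\label{eq:sub}
\SUB:=\{g_u: u\in\{0,1\}^d\},\qquad g_u(x):=\prod_{i=1}^d\ind\{x_i\ge pu_i\}.
\end{equation}
The first result records what two simple strategies achieve. One estimates each face of the rectangle separately. The other fills the memory with samples and then stops learning.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ such that for all sufficiently large $n$, all $d\le n$ and all $s\ge C_0d\log n$,
\[
R_n(\RECT,s)\le C_0\min\left\{\sqrt{dn}\,\log^2n,\ \ d\log n+\frac{d^2n\log^2n}{s}\right\}.
\]
If also $d\ge\log^3n$ and $s\le n$, then $R_n(\SUB,s)\le C_0\min\{\sqrt{dn},\,dn/s\}\log^4n$.
\end{theorem}

The predictors are described in Section~\ref{sec:upper}. Our main result is the following lower bound, proved in Section~\ref{sec:lower}.

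\begin{theorem}\label{thm:lower}
For every $\gamma\in(0,1]$ there are $C$ and $n_0$ such that, whenever $n\ge n_0$, $(\log n)^C\le d\le n$ and $1\le s\le n$,
\[
R_n(\RECT,s)\ \ge\ R_n(\SUB,s)\ \ge\ n^{-\gamma}\min\left\{\sqrt{dn},\ \frac{dn}{s}\right\}.
\]
This holds even if the predictor knows that $\theta_0=1/2$ and $\theta_1=3/4$.
\end{theorem}

Comparing the two theorems gives a characterization.

\begin{corollary}\label{cor:main}
Let $n\to\infty$ with $\log d/\log\log n\to\infty$ and $C_0d\log n\le s\le n$. Then
\[
R_n(\SUB,s)=n^{\pm o(1)}\min\{\sqrt{dn},\,dn/s\}.
\]
The same holds for $R_n(\RECT,s)$ if $s\le\sqrt{dn}$ or $d=n^{o(1)}$.
\end{corollary}

For example, take $d=\lceil e^{\sqrt{\log n}}\rceil$. Both a sample and a hypothesis can then be described accurately with $n^{o(1)}$ bits, and the mixture of~\cite{BK} has regret $n^{o(1)}$. Yet every predictor with regret $n^{o(1)}$ needs $n^{1-o(1)}$ bits, which is essentially the size of the whole history. Increasing the memory from $C_0d\log n$ to $\sqrt n$ bits leaves the minimax regret at $n^{1/2+o(1)}$.

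For the full class with polynomially large $d$, the terms involving $s$ in our two bounds differ by a factor of $d$.

\begin{OpenProblem}
Determine the exponent of $R_n(\RECT,s)$ when $d$ is a power of $n$ and $s>\sqrt{dn}$.
\end{OpenProblem}

\subsection{Organization and Notation}

Section~\ref{sec:prelim} collects basic facts about mixtures. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two theorems, and Section~\ref{sec:disc} discusses what remains. The lemmas are proved in the Appendix.

\underline{Notation:} Logarithms are natural, and $L:=\log n$. We write $[n]=\{1,\dots,n\}$, and $D(a\|b)$ for the relative entropy between $p_a$ and $p_b$. Constants in $O(\cdot)$ are absolute.

\section{Mathematical Preliminaries}\label{sec:prelim}

Conditioning on the seed, the past and $X_t$ gives
\begin{equation}\label{eq:chain}
R_n(q,f)=\sum_{t=1}^n\E\,D(\theta_{g(X_t)}\|\widehat\theta_t).
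\end{equation}
In particular, every round contributes a nonnegative amount.

\subsection{When a Finite Set of Candidates is Given}

For a finite set $\Hc$ of binary functions, the \emph{Laplace mixture} over $\Hc$ predicts by the conditional probabilities of
\[
q_{\Hc}(y^t|x^t):=\frac1{|\Hc|}\sum_{h\in\Hc}\int_0^1\!\!\int_0^1\prod_{i=1}^tp_{v_{h(x_i)}}(y_i)\,dv_0\,dv_1 .
\]
It can be run by keeping four counters for each $h$. We measure the quality of a candidate by
\[
e_f(h):=|\theta_1-\theta_0|\,\Prob(h(X)\ne g(X)).
\]

\begin{lemma}\label{lem:mix}
Over $T\le n$ rounds, the regret of $q_\Hc$ is at most
\[
\log|\Hc|+2\log(n+1)+\Big(1+T\min_{h\in\Hc}e_f(h)\Big)(1+\log 2n).
\]
\end{lemma}

\subsection{When Only the First Samples are Stored}

The next lemma uses the standard averaging of predictive distributions; see~\cite{YB}.

\begin{lemma}\label{lem:freeze}
Suppose that $(h(x))_{h\in\Hc}$ is determined by a $b$-bit summary of $x$, where $1\le b<s$. Suppose also that each $g\in\Gc$ has some $h\in\Hc$ with $\Prob(h(X)\ne g(X))\le2/n$. Then
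\[
R_n(\Gc,s)=O\big((\log|\Hc|+L)(1+nb/s)\big).
\]
\end{lemma}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

\subsection{Large Memory}

For $\RECT$, let $\Hc$ consist of the products of half-open intervals whose endpoints have $\lceil\log_2(dn)\rceil$ binary digits. Lemma~\ref{lem:freeze} applies with $b=O(dL)$ and $\log|\Hc|=O(dL)$. It gives regret $O(dL+d^2nL^2/s)$.

For $\SUB$, only the set $\{i:X_i<p\}$ matters. Its size is binomial with mean at most $L^3$, so it exceeds $2L^3$ with probability at most $e^{-L^3/3}$. Let $\Hc$ consist of the functions $g_u$, set to zero on that event. Lemma~\ref{lem:freeze} applies with $b=O(L^4)$ and $\log|\Hc|\le d$. For $d\ge L^3$ and $C_0dL\le s\le n$ it gives regret $O(dnL^4/s)$.

\subsection{Small Memory}

The mean of $Y$ given one coordinate of $X$ is a step function, and its jumps can be located by a dyadic search.

\begin{lemma}\label{lem:search}
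Let $n$ be large, $d\le n$ and $g\in\RECT$. One pass over $T\le n$ samples, using $O(dL)$ bits, produces two (possibly empty) rectangles $h_+,h_-$ such that with probability at least $1-1/n$,
\[
\min\{e_f(h_+),e_f(h_-),e_f(0)\}=O\big(L\sqrt{d/T}\big).
\]
\end{lemma}

As in~\cite{LM,BK}, divide time into epochs of lengths $1,2,4,\dots$, the last one possibly truncated. Predict $1/2$ in the first round. Run the procedure of Lemma~\ref{lem:search} in each epoch, and predict in the following epoch with a fresh Laplace mixture over $\{h_+,h_-,0\}$. This takes $O(dL)$ bits. By Lemma~\ref{lem:mix}, and since $e_f\le1$ always, the epoch following one of length $T$ has regret $O(L^2\sqrt{dT})$. The sum over epochs is $O(L^2\sqrt{dn})$, which completes the proof of Theorem~\ref{thm:upper}.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Nature will choose a random rectangle of small volume $\mu$, so that failing to find it costs about $n\mu$. We split its indicator into a low-degree and a high-degree part. The low-degree part carries about $n\mu^2$ nats over the whole sample. About the high-degree part, a memory of $s$ bits can retain only about $\mu s$ nats. Finding the rectangle takes about $d$ nats, which leads to the choice $\mu\approx\min\{\sqrt{d/n},d/s\}$.

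\subsection{Learning from a Rare Signal}

We treat the high-degree part in an abstract setting. Let $U\sim\pi$ take values in a finite set $\Uc$. For $t\in[n]$, let $P_t$ be a pmf on a set $\Omega_t$ with at most $N$ elements. Let $\phi_t:\Uc\times\Omega_t\to[-1,1]$ be such that $\phi_t(u,\cdot)$ has mean zero under $P_t$ for each $u$. Given $U=u$, the observations $\omega_1,\dots,\omega_n$ are independent, and $\omega_t$ has pmf $(1+\phi_t(u,\cdot))P_t$. They drive a deterministic machine $M_t=\Gamma_t(M_{t-1},\omega_t)\in\{0,1\}^s$ with $M_0$ fixed.

\begin{lemma}\label{lem:memory}
Let $n$ exceed an absolute constant. Let $m\ge L^3$ be an integer, and let $\beta\ge n^{-2}$ satisfy
\begin{equation}\label{eq:budget}
50\beta\log(nN)\le1,\qquad 50\beta s\le m/L.
\end{equation}
Assume the following.
\begin{enumerate}
\item[(i)] For every $t$, if $u,u'\sim\pi$ are independent, then
$|\E_{\omega\sim P_t}[\phi_t(u,\omega)\phi_t(u',\omega)]|\le n^{-4}$ with probability at least $1-n^{-8m}$.
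\item[(ii)] For $1\le j\le3m$ and distinct times $t_1,\dots,t_j$, if $\omega^{(i)}\sim P_{t_i}$ are independent, then
$\E_{u\sim\pi}\prod_{i=1}^j|\phi_{t_i}(u,\omega^{(i)})|\le\beta^j$ with probability at least $1-n^{-2j}$.
\end{enumerate}
Then for every $0\le t\le n$ and all sets $G_w\subseteq\Uc$, $w\in\{0,1\}^s$, with $\pi(G_w)\le e^{-2m}$,
\[
\Prob(U\in G_{M_t})\le e^{-m/(3L)}.
\]
\end{lemma}

Condition (i) is a pairwise correlation bound of the kind used for statistical queries~\cite{FGRVX}. Condition (ii) says roughly that an observation bears on only a fraction $\beta$ of the hypotheses, and that different observations do so almost independently.

From Raz~\cite{Raz} we take the idea of stopping the computation when the posterior becomes large, and of using near-orthogonality until then. The new step is an expansion, built backward from the final state, in the observations that the machine retains. Observations that are not retained have almost no effect, by (i). A convexity argument shows that the total weight of the lists of $j$ retained observations is at most about $2^{\alpha s}(2/\alpha)^j$ for small $\alpha>0$, much as if the machine had simply stored $s$ observations. Each list is relevant to a fraction $\beta^j$ of the hypotheses, by (ii). Taking $\alpha$ of order $\beta$ therefore costs only a factor $e^{O(\beta s)}$.

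\subsection{A Random Rectangle}

Fix $\gamma\in(0,1]$, and put $B:=64/\gamma$ and $C:=2B+13$. From now on $n$ is sufficiently large in terms of $\gamma$. Define
\begin{gather*}
\mu_*:=\min\{\sqrt{d/n},\,d/s\}\in[1/n,1],\\
\mu:=n^{-\gamma/2}\mu_*,\qquad \lambda:=e^{11}n^{-\gamma/4}\mu_*,\qquad \beta:=n^{-\gamma/8}\mu_*,\\
\kappa:=\frac1d\left\lceil\frac{d\log(1/\mu)}{L^3}\right\rceil,\qquad
\ell:=\left\lceil\frac{\gamma L}{16\log L}\right\rceil,\qquad
m:=\left\lfloor\frac{d}{9L^{2B+9}}\right\rfloor .
\end{gather*}
Since $d\ge L^C$, we have
\begin{equation}\label{eq:params}
\kappa\le3/L^2,\qquad m\ge dL^{-2B-10}\ge L^3,\qquad 2\lambda\le\beta\le1 .
\end{equation}
Let $\pi$ be uniform on the vectors $u\in\{0,1\}^d$ with exactly $\kappa d$ ones. Nature draws $U\sim\pi$ and plays $(g_U,1/2,3/4)$.

We generate $X_t$ in the following way. Draw $K_t\sim\mathrm{Poisson}(L^3)$, a uniform list $A_t\in[d]^{K_t}$, and an independent uniform point $V_t\in[0,1)^d$. Put $X_{t,i}=pV_{t,i}$ if $i$ occurs in $A_t$, and $X_{t,i}=p+(1-p)V_{t,i}$ otherwise. By Poisson splitting, each index occurs independently with probability $p$. Hence $X_t$ is exactly uniform on the cube.

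By Bernstein's inequality, $\Prob(|K_t-L^3|>3L^2)\le2n^{-4}$. So the event
\begin{equation}\label{eq:typical}
|K_t-L^3|\le3L^2\quad\text{for all }t\in[n]
\end{equation}
has probability at least $1/2$. Condition on the predictor's seed, on all $V_t$, and on values of the $K_t$ satisfying~\eqref{eq:typical}. These variables are independent of $U$. The predictor is now a deterministic machine that reads $\omega_t=(A_t,Y_t)$ from $\Omega_t:=[d]^{K_t}\times\{0,1\}$.

Let $\chi_i(u):=(\kappa-u_i)/(1-\kappa)$, so that $|\chi_i(u)|\le1$ and $\sum_i\chi_i(u)=0$. With $\mu_t:=(1-\kappa)^{K_t}$, the value of $g_u(X_t)$ when $A_t=a$ is
\begin{equation}\label{eq:expand}
g_{t,u}(a):=\prod_{k=1}^{K_t}(1-u_{a_k})=\mu_t\sum_{S\subseteq[K_t]}\ \prod_{k\in S}\chi_{a_k}(u).
\end{equation}
Let $h_{t,u}(a)$ be the part of the right-hand side with $|S|\ge\ell$. Let $P_t$ be uniform on $\Omega_t$, and set
\[
\phi_t(u,(a,y)):=(y-1/2)\,h_{t,u}(a).
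\]
Norms and inner products below refer to the uniform distribution of $a$.

\begin{lemma}\label{lem:instance}
Under~\eqref{eq:typical}, the following hold for every $t$.
\begin{enumerate}
\item[(a)] $e^{-11}\mu\le\mu_t\le e^{11}\mu$, and $|g_{t,u}-h_{t,u}|\le\lambda$ everywhere. In particular, $|\phi_t|\le3/4$.
\item[(b)] For each $u$, all $u'$ outside a set of $\pi$-measure at most $n^{-8m}$ satisfy
\[
|\langle h_{t,u},h_{t,u'}\rangle|\le2n^{-4}\qquad\text{and}\qquad\|g_{t,u}-g_{t,u'}\|^2>\mu_t.
\]
\item[(c)] Condition (ii) of Lemma~\ref{lem:memory} holds.
\end{enumerate}
\end{lemma}

\subsection{Bounding the Regret}

Fix a round $t$. In state $w$ the predictor's forecast is a function $\widehat\theta_w(a)$ of the list $A_t=a$. Let
\[
G_w:=\left\{u:\ \E_a\,D\big(\tfrac12+\tfrac14g_{t,u}(a)\,\big\|\,\widehat\theta_w(a)\big)\le\mu_t/32\right\}.
\]
By Pinsker's inequality, every $u\in G_w$ has $\|\frac12+\frac14g_{t,u}-\widehat\theta_w\|\le\sqrt{\mu_t}/8$. Any two members of $G_w$ thus satisfy $\|g_{t,u}-g_{t,u'}\|^2\le\mu_t$. Lemma~\ref{lem:instance}(b) gives $\pi(G_w)\le n^{-8m}\le e^{-2m}$.

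Let $\Prob^*$ be the true conditional law of $(U,\omega_1,\dots,\omega_n)$, and let $\Prob^\phi$ be the law defined by the functions $\phi_t$. The two differ only in that $g_{t,u}$ is replaced by $h_{t,u}$. Conditions (i) and (ii) hold by Lemma~\ref{lem:instance}. We may take $\log(nN)\le3L^4$, and we have $n^{-2}\le\beta\le n^{-\gamma/8}$ and $\beta s\le n^{-\gamma/8}d$. Together with~\eqref{eq:params}, this gives~\eqref{eq:budget}. Lemma~\ref{lem:memory} therefore yields
\[
\Prob^\phi(U\in G_{M_{t-1}})\le e^{-m/(3L)}.
\]

We now restore the low-degree part. Given $U$, the two densities of one observation with respect to the uniform distribution differ by at most $\lambda/2$, and the density under $\Prob^\phi$ is at least $1/4$. Their $\chi^2$-divergence is thus at most $\lambda^2$. By conditional independence, the likelihood ratio $d\Prob^*/d\Prob^\phi$ has second moment at most $e^{n\lambda^2}$ under $\Prob^\phi$. Moreover,
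\[
n\lambda^2\le e^{22}n^{-\gamma/2}d\le m/(6L).
\]
The Cauchy--Schwarz inequality gives
\[
\Prob^*(U\in G_{M_{t-1}})^2\le e^{m/(6L)}e^{-m/(3L)}\le1/4.
\]
The list $A_t$ is independent of $(U,M_{t-1})$, so the conditional regret in round $t$ is at least $\mu_t/64$. Summing over $t$ in~\eqref{eq:chain} and removing the conditioning, we obtain
\[
\E_U\,R_n\big(q,(g_U,1/2,3/4)\big)\ \ge\ \frac{e^{-11}}{128}\,n\mu\ \ge\ n^{-\gamma}\cdot n\mu_*.
\]
Since $n\mu_*=\min\{\sqrt{dn},dn/s\}$, this proves Theorem~\ref{thm:lower}.

\begin{remark}[Halfspaces]
Let $Z_t\in\{0,1\}^d$ mark the indices that occur in $A_t$. Then $g_{t,u}(A_t)=1$ exactly when $\langle(-u,1/2),(Z_t,1)\rangle>0$ in $\mathbb R^{d+1}$. Taking the normalized vector $(Z_t,1)$ as side information, the same proof gives the same lower bound for homogeneous halfspaces in $\mathbb R^{d+1}$ under a known, nonuniform distribution on the sphere.
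\end{remark}

\section{Discussion}\label{sec:disc}

For noisy rectangles in superpolylogarithmic dimension, the passage from square-root to logarithmic regret has to be paid for with memory. Our results leave three matters open. First, the bounds match only up to $n^{o(1)}$, and the lower bound does not cover fixed $d$. Second, a sample from our hard family has only polylogarithmically many relevant bits. This is the source of the factor $d$ between the bounds for the full class, and rectangles with both deep and shallow cuts may be harder. Third, we prove nothing about the other example of~\cite{BK}, homogeneous halfspaces under the uniform distribution on the sphere. There both regions have probability $1/2$, so the signal is not rare.

\appendix

\section{Skipped Proofs from Section~\ref{sec:prelim}}

\subsection{Proof of Lemma~\ref{lem:mix}}

For a binary string of length $k$ with $j$ ones, the likelihood integrated over $[0,1]$ is $1/((k+1)\binom kj)$, while every likelihood is at most $1/\binom kj$. Hence, for all $h\in\Hc$ and $v_0,v_1\in[0,1]$,
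\[
q_\Hc(y^T|x^T)\ge\frac{1}{|\Hc|(n+1)^2}\prod_{t=1}^Tp_{v_{h(x_t)}}(y_t).
\]
Take $v_i=(1-1/n)\theta_i+1/(2n)$. If $\theta\ge v$, convexity of $D(\cdot\|v)$ gives
\[
D(\theta\|v)\le\frac{\theta-v}{1-v}\log\frac1v\le(\theta-v)\Big(1+\log\frac1v\Big),
\]
and the case $\theta\le v$ is symmetric. Therefore $\E D(\theta_{g(X)}\|v_{h(X)})\le(e_f(h)+1/n)(1+\log2n)$. Summing over the $T$ rounds proves the lemma.

\subsection{Proof of Lemma~\ref{lem:freeze}}

Store the summaries and labels of the first $T=\min\{n,\lfloor s/(b+1)\rfloor\}$ samples, and use $q_\Hc$ in these rounds. By Lemma~\ref{lem:mix} their total regret is $\rho=O(\log|\Hc|+L)$. In each later round, with side information $x$, average the $T$ forecasts that $q_\Hc$ would make at $x$ after the first $0,1,\dots,T-1$ samples. By convexity and~\eqref{eq:chain}, such a round has regret at most $\rho/T$. The total is at most $n\rho/T$.

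\section{Skipped Proofs from Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:search}}

Let $J=\lceil2\log_2n\rceil$. We may assume $T\ge J$, since otherwise the bound is trivial. Split the samples into $J$ batches of size $\lfloor T/J\rfloor$, and put $\delta:=8L/\lfloor T/J\rfloor=O(L^2/T)$. Let $\Delta:=(\theta_1-\theta_0)\Prob(g(X)=1)$. If $|\Delta|<40\sqrt{d\delta}$, then $e_f(0)=|\Delta|$ is small enough. We construct $h_+$ for the case $\Delta\ge40\sqrt{d\delta}$. The same procedure applied to the labels $1-Y$ gives $h_-$.

Fix a coordinate $i$, and let $I=[a,b]$ be the corresponding side of the rectangle. We describe the search for $a$. The search for $b$ is its mirror image, and all searches run in parallel. At level $j\in[J]$, the \emph{cells} are the dyadic subintervals of $[0,1)$ of width $\eta=2^{-j}$. For a cell $H$,
\[
\zeta(H):=\E[Y\ind\{X_i\in H\}]=\theta_0\eta+\Delta|H\cap I|/|I|.
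\]
Start with $\widehat a=0$. At level $j$, use batch $j$ to form empirical estimates $\widehat\zeta(H)$ for the at most nine cells inside $[\widehat a-\eta,\widehat a+8\eta]$. Put $\epsilon:=\sqrt{\eta\delta}+\delta$. A \emph{rise} is a pair $H,H'$ of these cells, with $H'$ one or two places to the right of $H$, such that $\widehat\zeta(H')-\widehat\zeta(H)>2\epsilon$. If there is a rise, choose one and move $\widehat a$ to the left endpoint of $H$. Each search takes $O(L)$ bits.

By Bernstein's inequality, given the earlier batches, each estimate errs by more than $\epsilon$ with probability at most $2n^{-4}$. There are $O(dL)$ estimates, so with probability at least $1-1/n$ none does. Assume this from now on.

A rise implies $|H'\cap I|>|H\cap I|$, which places $a$ between the left endpoint of $H$ and the right endpoint of $H'$. Every update therefore gives $0\le a-\widehat a\le3\eta$. We claim that this also holds at the end of each level, whether or not there was an update, as long as
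\begin{equation}\label{eq:signal}
\Delta\min\{\eta/|I|,\,1/2\}>4\epsilon
\end{equation}
has held at all levels so far. By induction, the level starts with $0\le a-\widehat a\le6\eta$. If $a<\eta$, the claim follows from $0\le\widehat a\le a$. Otherwise, the cell containing $a$ and its neighbors are examined. The left neighbor misses $I$, and one of the others meets $I$ in length at least $\min\{\eta,|I|/2\}$. So~\eqref{eq:signal} forces a rise, and the claim follows.

Let $\eta$ now be the width at the first level where~\eqref{eq:signal} fails, or $2^{-J}$ if it never fails. The final error is at most $6\eta$. Put $x:=\eta/|I|\ge\eta$. Since $4\epsilon\le8\sqrt\delta<\Delta/2$, a failure means that $\Delta x\le4\sqrt{x\delta}+4\delta$, and hence $x\le64\delta/\Delta^2$. If there is no failure, the same bound follows from $|I|\ge\Delta$ and $2^{-J}\le\delta$.

Each endpoint is thus found within a fraction $\xi:=384\delta/\Delta^2\le1/(4d)$ of its side length. Both $h_+$ and $g$ lie between the copies of the true rectangle scaled about its center by $1-2\xi$ and $1+2\xi$. Consequently,
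\[
e_f(h_+)\le\Delta\big[(1+2\xi)^d-(1-2\xi)^d\big]\le7d\xi\Delta=O(\sqrt{d\delta}).
\]

\section{Skipped Proofs from Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:memory}}

Put $\alpha:=30\beta$, $J:=3m$ and $\epsilon:=e^{-m/(2L)}$. By~\eqref{eq:budget},
\begin{equation}\label{eq:alpha}
\alpha\le1,\qquad(nN)^\alpha\le2,\qquad2^{\alpha s}\le1/\epsilon .
\end{equation}
We write $\E_\pi$ for expectation over $u\sim\pi$. When $t$ is clear, $\E_\omega$ denotes expectation over $\omega\sim P_t$, and $w\omega$ denotes the state $\Gamma_t(w,\omega)$.

\paragraph{Stopping.} Define
\[
B_{t,w}:=\{u:\Prob(M_t=w\,|\,U=u)>e^m\,\Prob(M_t=w)\}.
\]
By Markov's inequality, $\pi(B_{t,w})\le e^{-m}$. Let $\sigma\ge1$ be the first time $t$ with $U\in B_{t,M_t}$, or $\infty$ if there is none. Then
\begin{equation}\label{eq:stopped}
b_t(w,u):=\Prob(M_t=w,\ \sigma>t\,|\,U=u)\le e^m\,\Prob(M_t=w)
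\end{equation}
for all $u$, because $b_t(w,u)=0$ on $B_{t,w}$. It follows that $\Prob(U\in G_{M_t},\sigma>t)\le e^{-m}$. We will show that for each $r\in[n]$,
\begin{equation}\label{eq:goal}
\Prob(\sigma=r)\le(4n+8)\epsilon .
\end{equation}
This proves the lemma, since $m\ge L^3$ gives $e^{-m}+n(4n+8)\epsilon\le e^{-m/(3L)}$ for large $n$.

\paragraph{Records.} Fix $r$. For $0\le t\le r$, let $\Tc_t$ be the set of \emph{records}
\[
\tau=\big(z;(t_1,\omega^{(1)}),\dots,(t_j,\omega^{(j)})\big),\qquad z\in\{0,1\}^s,\quad r\ge t_1>\dots>t_j>t,\quad\omega^{(i)}\in\Omega_{t_i}.
\]
The length of $\tau$ is $|\tau|=j\ge0$. The set $\Tc_{t-1}$ is the disjoint union of $\Tc_t$ and the set of extensions $\tau+(t,\omega)$ with $\tau\in\Tc_t$ and $\omega\in\Omega_t$.

We define weights $Q_t(\tau|w)$ backward in time, starting from $Q_r(z|w)=\ind\{z=w\}$. For $\tau\in\Tc_t$, let
\begin{equation}\label{eq:Qold}
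Q_{t-1}(\tau|w):=\E_\omega\,Q_t(\tau|w\omega).
\end{equation}
Call $\omega$ \emph{retained} for $(t,w,\tau)$ if $Q_t(\tau|w\omega)>e^2Q_{t-1}(\tau|w)$, and let
\begin{equation}\label{eq:Qnew}
Q_{t-1}(\tau+(t,\omega)\,|\,w):=P_t(\omega)\,Q_t(\tau|w\omega)\,\ind\{\omega\text{ is retained for }(t,w,\tau)\}.
\end{equation}
The weights do not depend on $u$. Backward induction shows that for fixed pairs $(t_i,\omega^{(i)})$,
\begin{equation}\label{eq:crude}
\sum_zQ_t\big(z;(t_1,\omega^{(1)}),\dots,(t_j,\omega^{(j)})\,\big|\,w\big)\le\prod_{i=1}^jP_{t_i}(\omega^{(i)}).
\end{equation}
In particular, the records of length $j$ have total weight at most $n^j$. The memory bound gives a second estimate.

\begin{claim}\label{cl:count}
For all $t,w,j$, we have $\sum_{\tau\in\Tc_t:|\tau|=j}Q_t(\tau|w)\le\epsilon^{-1}(2/\alpha)^j$.
\end{claim}

\begin{proof}
We first show by backward induction that for every $w$,
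\begin{equation}\label{eq:kraft}
\sum_{\tau\in\Tc_t}\alpha^{|\tau|}Q_t(\tau|w)^{1+\alpha}\le1.
\end{equation}
Equality holds for $t=r$. Fix $w$ and $\tau\in\Tc_t$, and write $Q:=Q_{t-1}(\tau|w)$. Suppose $Q>0$, and let $\xi(\omega):=Q_t(\tau|w\omega)/Q$, which has mean one. The function $x\log x-x+1$ is nonnegative, and it is at least $x$ when $x>e^2$. Since $\xi^{1+\alpha}\ge\xi+\alpha\xi\log\xi$,
\[
\E_\omega\,\xi^{1+\alpha}\ \ge\ 1+\alpha\,\E_\omega[\xi\log\xi-\xi+1]\ \ge\ 1+\alpha\sum_{\omega\text{ retained}}P_t(\omega)\xi(\omega).
\]
Each $P_t(\omega)\xi(\omega)$ is at most one, so it is at least its own $(1+\alpha)$th power. Multiplying by $Q^{1+\alpha}$ gives
\[
Q_{t-1}(\tau|w)^{1+\alpha}+\alpha\sum_\omega Q_{t-1}(\tau+(t,\omega)\,|\,w)^{1+\alpha}\ \le\ \E_\omega\,Q_t(\tau|w\omega)^{1+\alpha}.
\]
This also holds if $Q=0$, because the left side then vanishes. Multiplying by $\alpha^{|\tau|}$ and summing over $\tau\in\Tc_t$ proves~\eqref{eq:kraft} at time $t-1$.

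There are at most $2^s(nN)^j$ records of length $j$. By H\"older's inequality and~\eqref{eq:kraft}, their total weight is at most $(2^s(nN)^j)^{\alpha/(1+\alpha)}\alpha^{-j/(1+\alpha)}$. The claim follows from~\eqref{eq:alpha}.
\end{proof}

To each record attach the function
\[
\psi_\tau(u):=\ind\{u\in B_{r,z}\}\prod_{i=1}^{|\tau|}|\phi_{t_i}(u,\omega^{(i)})|\in[0,1].
\]

\begin{claim}\label{cl:value}
For all $t,w$ and $0\le j\le J$, we have $\sum_{\tau\in\Tc_t:|\tau|=j}Q_t(\tau|w)\,\E_\pi\psi_\tau\le2^{1-j}\epsilon$.
\end{claim}

\begin{proof}
Every record has $\E_\pi\psi_\tau\le e^{-m}$. By~\eqref{eq:crude} and (ii), the records of length $j$ with $\E_\pi\psi_\tau>\beta^j$ have total weight at most $n^jn^{-2j}$. They contribute at most $n^{-j}e^{-m}\le2^{-j}\epsilon$. Since $\beta\ge n^{-2}$, each remaining record satisfies
\[
\E_\pi\psi_\tau\le(e^{-m})^{1/L}(\beta^j)^{1-1/L}\le\epsilon^2(e^2\beta)^j.
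\]
By Claim~\ref{cl:count}, these contribute at most $\epsilon(2e^2\beta/\alpha)^j\le2^{-j}\epsilon$.
\end{proof}

\paragraph{The expansion.} For $0\le t\le r$, let $a_t(w,u):=\Prob(M_t=w,\ \sigma\ge t\,|\,U=u)\ge b_t(w,u)$, and define
\[
\Phi_t:=\sum_w\ \sum_{\tau\in\Tc_t:\,|\tau|<J}Q_t(\tau|w)\,\E_\pi[a_t(w,u)\psi_\tau(u)].
\]
Then $\Phi_r=\Prob(\sigma=r)$, and $\Phi_0\le4\epsilon$ by Claim~\ref{cl:value}. To compare $\Phi_t$ with $\Phi_{t-1}$, write $F_{w,\tau}(u):=b_{t-1}(w,u)\psi_\tau(u)$. Conditioning on the state at time $t-1$ gives
\begin{equation}\label{eq:step}
\Phi_t=\sum_w\ \sum_{\tau\in\Tc_t:\,|\tau|<J}\ \sum_\omega P_t(\omega)\,Q_t(\tau|w\omega)\,\E_\pi\big[F_{w,\tau}(u)\,(1+\phi_t(u,\omega))\big].
\end{equation}
We split~\eqref{eq:step} into three parts.

The first part comes from the term $1$. By~\eqref{eq:Qold} it equals $\sum_{w,\tau}Q_{t-1}(\tau|w)\E_\pi F_{w,\tau}$. This is at most the sum of the terms of $\Phi_{t-1}$ whose records lie in $\Tc_t$.

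The second part comes from the term $\phi_t$ with $\omega$ retained. Replace $\phi_t$ by $|\phi_t|$. By~\eqref{eq:Qnew}, the result is the sum of $Q_{t-1}(\tau'|w)\E_\pi F_{w,\tau'}$ over all $w$ and all extensions $\tau'=\tau+(t,\omega)$. The extensions of length less than $J$ are bounded by the remaining terms of $\Phi_{t-1}$. By~\eqref{eq:stopped} and Claim~\ref{cl:value}, those of length $J$ contribute at most $e^m2^{1-3m}\epsilon\le\epsilon$. So the first two parts add up to at most $\Phi_{t-1}+\epsilon$.

The third part comes from the term $\phi_t$ with $\omega$ not retained. For any function $F:\Uc\to[0,c]$, condition (i) gives
\begin{align*}
\E_\omega\big|\E_\pi[F(u)\phi_t(u,\omega)]\big|
&\le\Big(\E_{u,u'}\big[F(u)F(u')\,\E_\omega[\phi_t(u,\omega)\phi_t(u',\omega)]\big]\Big)^{1/2}\\
&\le n^{-2}\,\E_\pi F+c\,n^{-4m}.
\end{align*}
Apply this to $F_{w,\tau}$ with $c=e^m\Prob(M_{t-1}=w)$, and use $Q_t(\tau|w\omega)\le e^2Q_{t-1}(\tau|w)$. By~\eqref{eq:crude}, the records of length less than $J$ have total weight at most $n^{3m}$ for each $w$. The third part is therefore at most
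\[
e^2n^{-2}\Phi_{t-1}+e^2e^mn^{-4m}n^{3m}\ \le\ e^2n^{-2}\Phi_{t-1}+\epsilon .
\]

Altogether, $\Phi_t\le(1+e^2n^{-2})\Phi_{t-1}+2\epsilon$. Since $(1+e^2n^{-2})^n\le2$, we obtain $\Phi_r\le2(4+2n)\epsilon$, which is~\eqref{eq:goal}.

\subsection{Proof of Lemma~\ref{lem:instance}}

Throughout, $K_t\le2L^3$ by~\eqref{eq:typical}.

\paragraph{Part (a).} The quantity $\log(1/\mu_t)$ lies between $K_t\kappa$ and $K_t(\kappa+\kappa^2)$. We have
\[
|L^3\kappa-\log(1/\mu)|\le L^3/d\le1,\qquad|K_t-L^3|\,\kappa\le9,\qquad K_t\kappa^2\le1,
\]
so $|\log(\mu_t/\mu)|\le11$. The number of sets $S\subseteq[K_t]$ with $|S|<\ell$ is at most
\[
(K_t+1)^{\ell-1}\le L^{4(\ell-1)}\le n^{\gamma/4}.
\]
Each contributes at most $\mu_t$ in absolute value to~\eqref{eq:expand}. Hence $|g_{t,u}-h_{t,u}|\le\lambda\le1/2$.

\paragraph{Part (b).} Identify $u$ and $u'$ with subsets of $[d]$, and let
\[
c:=\frac1d\sum_{i=1}^d\chi_i(u)\chi_i(u')=\frac{|u\cap u'|/d-\kappa^2}{(1-\kappa)^2}.
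\]
For fixed $u$ and $u'\sim\pi$, the size $|u\cap u'|$ is hypergeometric with mean $\kappa^2d$. Put $\eta:=L^{-B-4}$. Hoeffding's inequality for sampling without replacement~\cite{Hoeffding} gives
\[
\Prob(|c|>\eta)\le2\exp\big(-2(1-\kappa)^4\eta^2d\big)\le2e^{-\eta^2d}\le2n^{-9m}\le n^{-8m}.
\]
Suppose $|c|\le\eta$, so that $K_t|c|\le L^{-B}\le1/2$. The entries of $a$ are independent and $\chi_{a_k}$ has mean zero. Terms of~\eqref{eq:expand} with different sets $S$ are therefore orthogonal, and
\[
|\langle h_{t,u},h_{t,u'}\rangle|=\mu_t^2\left|\sum_{j\ge\ell}\binom{K_t}{j}c^j\right|\le2L^{-B\ell}\le2n^{-4}.
\]
Likewise, $\langle g_{t,u},g_{t,u'}\rangle=\mu_t^2(1+c)^{K_t}\le2\mu_t^2$. Both functions are indicators with mean $\mu_t<1/4$, so $\|g_{t,u}-g_{t,u'}\|^2\ge2\mu_t-4\mu_t^2>\mu_t$.

\paragraph{Part (c).} Let $j\le3m$, and let $a^{(1)},\dots,a^{(j)}$ be independent uniform lists of lengths $K_{t_1},\dots,K_{t_j}$. Concatenate them, and let $Z$ count the entries that repeat an earlier entry. There are at most $2L^3j$ entries. Given the earlier ones, each is a repeat with probability at most $6mL^3/d$. Since $m\le dL^{-9}$,
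\[
\E e^Z\le\exp\big(12(e-1)jmL^6/d\big)\le e^j,\qquad\text{so}\qquad\Prob(Z>3jL)\le e^jn^{-3j}\le n^{-2j}.
\]
Suppose $Z\le3jL$. Then $(1-\kappa)^{-Z}\le2^j$. A set $u\sim\pi$ avoids $k$ given distinct indices with probability at most $(1-\kappa)^k$. For $I\subseteq[j]$, the lists $a^{(i)}$ with $i\in I$ contain at least $\sum_{i\in I}K_{t_i}-Z$ distinct indices. Hence
\[
\E_\pi\prod_{i\in I}g_{t_i,u}(a^{(i)})\le2^j\prod_{i\in I}\mu_{t_i}\le2^j\lambda^{|I|}.
\]
By (a), $|\phi_t(u,(a,y))|\le(g_{t,u}(a)+\lambda)/2$. Expanding the product over $I\subseteq[j]$ gives
\[
\E_\pi\prod_{i=1}^j|\phi_{t_i}(u,\omega^{(i)})|\le2^{-j}\sum_{I\subseteq[j]}2^j\lambda^{|I|}\lambda^{j-|I|}=(2\lambda)^j\le\beta^j,
\]
which is condition (ii).

\end{document}
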